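# The Exact Exponent of Inferring Unions of k One-Variable Pattern Languages, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a number k and a finite alphabet Σ. We study the problem of finding an inclusion-minimal union of at most k one-variable pattern languages that contains a given sample of total length n. Arimura, Shinohara and Otsuki solved it in time O(n^{4k+1}) when |Σ| > k > 1. We solve it in time n^{1+o(1)} if k ≤ 2|Σ| − 2 or |Σ| = 1, and in time n^{2+o(1)} in all other cases. In each of those other cases, we prove that time O(n^{2−ε}) is impossible for every ε > 0 unless the Strong Exponential Time Hypothesis (SETH) fails. The same bounds hold for the update time of consistent and conservative inference from positive data, when the guesses are sets of at most k one-variable patterns.

## 1 Introduction

A minimal cover of a finite set S of words is a set of at most k patterns whose languages together contain S, and whose union is minimal under inclusion with this property. A conservative learner that guesses such sets must compute minimal covers, because positive examples never refute a guess that is too general.

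For a single one-variable pattern, Angluin [Ang80] gave a polynomial time algorithm, and Erlebach et al. [ERS97] reduced the time to O(n² log n). Wright [Wri89] treated pairs of patterns and asked about larger unions. Arimura, Shinohara and Otsuki [ASO93, Theorem 12] (see also [ASO94]) answered his question for |Σ| > k, with running time O(n^{4k+1}) for k > 1.

Their algorithm computes a k-minimal multiple generalization (k-mmg), which is minimal in a syntactic order. The assumption |Σ| > k gives *compactness*: a pattern language contained in a union is contained in one member. This makes every k-mmg a minimal cover. Ng and Shinohara [NS05] studied another notion of minimality, which counts the short words of a union.

In this paper, we determine the exponent of the problem for every fixed k and Σ, assuming SETH for the lower bound.

| Range | Upper bound | Lower bound |
|---|---|---|
| k ≤ 2∣Σ∣ − 2, or ∣Σ∣ = 1 | n^{1+o(1)} | linear (input size) |
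| k ≥ 2∣Σ∣ − 1 and ∣Σ∣ ≥ 2 | n^{2+o(1)} | no O(n^{2−ε}) under SETH |

Thus the exponent 4k + 1 drops to 1 + o(1) wherever the theorem of [ASO93] applies, and the assumption on the alphabet is removed. Almost linear time remains possible well after compactness has failed, down to about k/2 letters. Over two letters, pairs of patterns take almost linear time, while triples need quadratic time under SETH. The hidden constants grow rapidly with k, and we do not optimize them.

Section 2 gives definitions and the results we quote. Section 3 develops a substitute for compactness. Section 4 shows that a few words leave only n^{o(1)} relevant patterns. Section 5 presents the algorithm, and Section 6 proves the lower bound.

## 2 One-variable pattern languages and identification in the limit

Throughout, k ≥ 1 and Σ are fixed, and σ = |Σ|. Constants and o(1) terms may depend on them. Time is measured on a word RAM.

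A *pattern* is a nonempty string over Σ ∪ {x}. Its *degree* is the number of occurrences of x, and it is *proper* if the degree is positive. A proper pattern has the form p = s₀xs₁⋯xs_a with *blocks* s_i ∈ Σ\*. Its *head* is hd(p) = s₀ and its *tail* is tl(p) = s_a.

We write p(r) for the result of replacing every x in p by the pattern r. If q = p(r), then q is an *instance* of p, written q ≤ p. For proper p the pattern r is unique, and we denote it by p⁻¹(q). Its length and position in q are determined, so q ≤ p is decidable in linear time. We use two further properties.

- If p is proper, then |p(r)| ≥ |p| + |r| − 1.
- *Cancellation:* if m is proper and f(m) = f′(m), then f = f′. Indeed, the occurrences of x in f(m) locate the copies of m.

The pattern p *generates* the language L(p) = {w ∈ Σ⁺ | w ≤ p}. For a set P of patterns, L(P) is the union of their languages. We denote by (PL₁)^k the class of all L(P) with |P| ≤ k.

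**Definition 1** A *sample* is a nonempty finite set S ⊆ Σ⁺, and n denotes its total length. A *cover* of S is a set P of at most k patterns with S ⊆ L(P). It is *minimal* if no cover Q of S has L(Q) ⊊ L(P). A word of S is *private* to p ∈ P if p is the only member of P that generates it.

For example, let Σ = {0,1}, k = 2 and S = {00, 011, 10, 111}. Then {0x, 1x} is a 2-mmg in the sense of [ASO93]. It is not a minimal cover, because {x0, x11} covers S and has a smaller language.

A *learner* reads an enumeration of a language in (PL₁)^k and outputs a set of at most k patterns after each example. Its guesses must converge to a set that generates the language. It is *consistent* if each guess covers the examples read so far, and *conservative* if it keeps every guess that still covers them.

We quote three results.

**Fact 1** ([FW65]) A word with periods π and π′ and length at least π + π′ has period gcd(π, π′).

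**Fact 2** ([NS18, Theorems 6 and 25]; the infinite case is from [LP11]) Let f ≠ s be patterns. The set {v ∈ Σ\* | f(v) = s(v)} either has at most three elements, or equals (yz)\*y for some words y, z with yz primitive.

**Fact 3** (finite elasticity [Wri89, MSW91]) There are no infinite sequences of words w₀, w₁, … and languages L₁, L₂, … in (PL₁)^k such that, for all i ≥ 1, L_i contains w₀, …, w_{i−1} but not w_i.

The next lemma is standard; compare [ASO93, Lemma 1].

**Lemma 1**

1. *If minimal covers are computable in time t(n) ≥ n, there is a consistent and conservative learner with update time O(t(n)).*
2. *Every guess of a consistent and conservative learner is a minimal cover of the examples read.*
3. *Every nonempty L ∈ (PL₁)^k contains a sample C such that L ⊆ L(Q) for every cover Q of C.*

**Proof.** (1) Compute a new minimal cover whenever the current guess misses an example. By Fact 3 this happens finitely often. The last guess contains the target language, and equals it by minimality.

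(2) Otherwise, continue the examples with an enumeration of a smaller language that contains them. The learner never changes its wrong guess.

(3) Otherwise, start from any w₀ ∈ L. Repeatedly choose a cover of the words chosen so far that misses a word of L, and add that word. This contradicts Fact 3. □

## 3 Generalization without compactness

From now on, except in Theorem 13, we assume σ ≥ 2 and 0, 1 ∈ Σ. Put

D = ⌊(k − 1)/(σ − 1)⌋.

Then D = 0 if and only if σ > k, and D ≤ 1 if and only if k ≤ 2σ − 2. We first show that compactness holds once at most D letters at the two ends of the variable have been fixed.

**Definition 2** A proper pattern q is *almost contained* in a language L if L(q) − L is finite.

**Lemma 2** *Let p, q be proper and q(αxβ) ≤ p, where α, β ∈ Σ\*. Let α₀ be the prefix of α of length max(0, |hd(p)| − |hd(q)|), and β₀ the suffix of β of length max(0, |tl(p)| − |tl(q)|). Then α₀ and β₀ depend only on p and q, and q(α₀xβ₀) ≤ p.*

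**Proof.** Write q(αxβ) = p(r). Then hd(q)α = hd(p)hd(r). Hence α₀ exists, and if it is nonempty it is determined by hd(q)α₀ = hd(p).

Suppose α ≠ α₀, and write α = α′c with c ∈ Σ. Then hd(r) is nonempty, so every x in r is preceded by a symbol of r. This symbol is c, since every x in q(αxβ) is preceded by c. Thus r = r′(cx) for some r′, and cancellation gives q(α′xβ) = p(r′). Repeat this step, and treat β symmetrically. □

We call (α₀, β₀) the *offset* of p with respect to q.

**Lemma 3** *Let P be a finite set of patterns, q a proper pattern, and α, β words at least as long as every member of P. If q(αxβ) is almost contained in L(P), then it is an instance of a member of P.*

**Proof.** Let q′ = q(αxβ), and let N be the greatest length of a member of P. For K > |q′|, put z_i = 10^{K+i}1 and Z = z₁⋯z_N. If K is large, then q′(Z) = p(y) for some proper p ∈ P and some word y.

The only occurrences of the z_i in q′(Z) are the displayed ones inside the copies of Z, and they are pairwise disjoint. The factorization of p(y) into letters of p and copies of y has fewer than N cut points. So for some i, no occurrence of z_i is cut, and each lies inside a copy of y. Replacing these occurrences by x gives

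q(α z₁⋯z_{i−1} x z_{i+1}⋯z_N β) ≤ p.

Both words of the offset (α₀, β₀) have length at most N. Therefore α₀ is a prefix of α and β₀ is a suffix of β. By Lemma 2, q(αxβ) ≤ q(α₀xβ₀) ≤ p. □

**Lemma 4** *Let |P| ≤ k, and let q be almost contained in L(P). There is a set I ⊆ P whose members p have offsets (α_p, β_p) with |α_pβ_p| ≤ D, such that:*

1. *for all α, β ∈ Σ^D, there is p ∈ I with α_p a prefix of α and β_p a suffix of β;*
2. *every word v with |v| > D has the form α_p v′ β_p with p ∈ I and v′ nonempty, and hence q(v) ∈ L(p).*

**Proof.** Let N be at least D and at least the length of every member of P. If p ∈ P has an offset, its *box* is the set of pairs (α, β) ∈ Σ^N × Σ^N such that α begins with α_p and β ends with β_p. By Lemmas 2 and 3, the boxes cover Σ^N × Σ^N. Let I be an inclusion-minimal set whose boxes do so.

We use the usual counting argument for irredundant covers by subcubes. Given p ∈ I, take a pair that lies in the box of p and in no other box of I. Change one of the |α_pβ_p| letters fixed by p. The new pair lies in another box of I. That box fixes the changed position to the new letter, and agrees with the original pair at all its other fixed positions. So different changes give different boxes, and

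1 + (σ − 1)|α_pβ_p| ≤ k.

This proves the length bound and (1). For (2), apply (1) to the first D and the last D letters of v. □

Consequently, a proper q is almost contained in L(P) if and only if every q(αxβ) with α, β ∈ Σ^D is an instance of a member of P. To decide L(q) ⊆ L(P), we also test the words q(v) with 1 ≤ |v| ≤ D. Hence **inclusion between two unions of at most k patterns is decidable in linear time**.

**Definition 3** A pattern g is *deep* in L if g = r(s), where r is almost contained in L and |s| ≥ D + 2.

**Lemma 5** *Let |P| ≤ k. If g is deep in L(P), then L(g) ⊆ L(P). Moreover, the members of P that are not deep in L(P) already generate L(P).*

**Proof.** The first assertion follows from Lemma 4(2).

Let z ∈ L(P). Let h be the largest |v| such that z = r(v) for some r almost contained in L(P), with h = 0 if there is none. If a deep pattern generates z, then h ≥ D + 2. So we may assume h ≥ D + 2.

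Apply Lemma 4(2) to a pair r, v that attains h. It gives a proper g ∈ P with z = g(y) and |y| ≥ h − D. Whenever g = r′(s) with r′ almost contained in L(P), we have

h ≥ |s(y)| ≥ |s| + h − D − 1.

Thus |s| ≤ D + 1, and g is not deep. □

Next we show that the patterns almost contained in L(P) lie below a bounded number of such patterns. We need greatest common instances.

**Lemma 6** *If proper patterns p, p′ have a common proper instance, then they have one, denoted p ∧ p′, of which all their common proper instances are instances. If p, p′ and p ∧ p′ have length at most n, it can be found in time O(n).*

**Proof.** Let p = s₀x⋯xs_a and p′ = t₀x⋯xt_b. Consider a common proper instance

p(r) = p′(r′) = B₀x⋯xB_N,

where r = r₀x⋯xr_d, r′ = r′₀x⋯xr′_e and N = ad = be. Put g = gcd(d, e). The coprime numbers d′ = d/g and e′ = e/g depend only on a and b, and d′ ≤ b.

Since s₀r₀ = t₀r′₀, we can write r₀ = λμ and r′₀ = λ′μ, where one of λ, λ′ is empty. Likewise r_d = νρ and r′_e = νρ′, where one of ρ, ρ′ is empty. The four words λ, λ′, ρ, ρ′ depend only on p and p′.

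For 0 < j < N we have:

- B_j = r_{j mod d} if d ∤ j;
- B_j = r′_{j mod e} if e ∤ j;
- B_j = r′_e t_{j/e} r′₀ if e ∣ j.

Let 0 < i < d. If g ∤ i, the Chinese remainder theorem gives j with 0 < j < lcm(d, e) ≤ N, j ≡ i (mod d) and j ≡ (i mod g) (mod e). Then r_i = B_j = B_{i mod g}.

If i = gi′, let h(i′) be the solution of e′h ≡ i′ (mod d′) with 0 < h < d′. Taking j = e·h(i′) gives r_i = B_j = νρ′ t_{h(i′)} λ′μ.

Therefore r = R(m), where

m = μ x B₁ x ⋯ B_{g−1} x ν,

R = λ x (ρ′t_{h(1)}λ′) x ⋯ (ρ′t_{h(d′−1)}λ′) x ρ.

The pattern R depends only on p and p′. Symmetrically, r′ = R′(m) with the same m, and cancellation gives p(R) = p′(R′). So we can take p ∧ p′ = p(R). We write it out from the formula, giving up if its length exceeds n. □

**Lemma 7** *Let P consist of at most k patterns of length at most n. In time O(n) one can compute a set M(P) of O(1) proper patterns of length at most n with the following property. Every q with |q| ≤ n that is almost contained in L(P) is an instance of a member of M(P) that is almost contained in L(P).*

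**Proof.** Let G be the set of patterns g of length at most n that satisfy

g(αxβ) = p(γxδ)  (1)

for some proper p ∈ P and words with |αβ| ≤ D and |γδ| ≤ D. By cancellation, each choice of p, α, β, γ, δ gives at most one g, and it can be read off in linear time. Let M(P) consist of the greatest common instances of nonempty subsets of G, whenever they exist and have length at most n.

Given q, take I from Lemma 4. Fix p ∈ I, with offset (α, β).

*Claim. There is g ∈ G with q ≤ g that satisfies (1), where γ is empty if α is nonempty, and δ is empty if β is nonempty.*

First ignore the bound on |γδ|. Write q = t₀x⋯xt_b and q(αxβ) = p(r₀x⋯xr_d). By the definition of the offset, r₀ is empty if α is not, and r_d is empty if β is not. For 0 < j < b with d ∤ j we have βt_jα = r_{j mod d}, so t_j = t_{j mod d}. Hence q is an instance of g = t₀xt_dxt_{2d}⋯xt_b, and g(αxβ) = p(r₀xr_d).

Now choose g, γ, δ with these properties and with |γδ| least. Suppose |δ| > |α|, and write δ = cδ′ with c ∈ Σ. Then β is empty. Every block of g(αx) except its head begins with δ. So every block of g except its head is nonempty and begins with c. Thus g = g′(xc), and cancellation gives g′(αx) = p(γxδ′), contrary to minimality. Hence |δ| ≤ |α|, and symmetrically |γ| ≤ |β|. This proves the claim.

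Let g_p be the pattern given by the claim, and let r ∈ M(P) be the greatest common instance of the g_p for p ∈ I. Then q ≤ r.

Write r = g_p(t). If α_p is nonempty, then hd(g_p)α_p = hd(p) = hd(q)α_p. So g_p, r and q have the same head, and t begins with x. Similarly, t ends with x if β_p is nonempty. In all cases t(α_pxβ_p) is an instance of α_pxβ_p, and therefore

r(α_pxβ_p) ≤ g_p(α_pxβ_p) ≤ p.

By the factorization in Lemma 4(2), r(v) ∈ L(P) whenever |v| > D. □

## 4 Common generalizations of a few words

Let τ be the largest number of divisors of a positive integer not exceeding 2n. The classical divisor bound gives τ = n^{o(1)}.

**Definition 4** Two nonempty words are *split* if their first letters differ and their last letters differ.

A set of nonempty words with no common first letter and no common last letter contains a split pair. To see this, take two words with different first letters. If their last letters agree, any word with another last letter is split from one of them.

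The scan in the next proof is the idea underlying [ERS97]. What we need in addition is the count.

**Lemma 8** *At most O(τ² log n) patterns generate both words of a split pair w₁, w₂ of lengths at most n. They can be listed in time n^{1+o(1)}.*

**Proof.** Such a pattern has the form p = xs₁x⋯s_{a−1}x. The word u_i = p⁻¹(w_i) is both a prefix and a suffix of w_i.

The lengths |u₁| and |u₂| determine p. Indeed, scan w₁ and w₂ from the left. The next symbol of p is a letter if the two current letters agree, and it is x if they differ. Further, Δ = |u₁| − |u₂| satisfies aΔ = |w₁| − |w₂|, so Δ has at most τ possible values.

With constant time longest common extension queries [Gus97], one scan takes O(n/|u₁|) steps. Trying all Δ and |u₁| takes time O(τn log n), plus O(n) for each pattern found.

To count the patterns, group them by Δ and by the interval [λ, 3λ/2) that contains min(|u₁|, |u₂|), where λ is a power of 3/2. There are O(τ log n) groups. We show that each has at most 7τ members.

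Consider a group with at least two members, and let (U₁, U₂) be its longest pair of substituted words. Let π_i be the least period of U_i. For any other pair in the group, |U_i| − |u_i| is a period of U_i smaller than λ/2. By Fact 1 it is a multiple of π_i. In particular π_i < λ/2.

Let Y_i be the infinite word of period π_i that begins with U_i. Then Y_i = u_iX_i, where the infinite word X_i is the same throughout the group. At positions divisible by π_i, the word X_i carries the last letter of w_i. Hence X₁ ≠ X₂. By Fact 1, their longest common prefix has some length ℓ < π₁ + π₂.

For a word s, let e_i(s) be the length of the longest common prefix of sY_i and X_i. Call s *i-smooth* if e_i(s) = ∞. By periodicity, this holds as soon as e_i(s) ≥ |s| + π_i.

Two distinct i-smooth words have the form s and st with tY_i = Y_i. Then π_i divides |t|, and t begins with the first letter of w_i. Consequently at most one word s∗ is smooth for both values of i. Let c be its length, or c = 0 if there is none. Note that c ≤ ℓ ≤ n.

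If every s_j equals s∗, then |u₁| + c divides |w₁| + c. Otherwise let s_j be the first block that is not smooth for both values of i. Then

w_i begins with (u_i s∗)^{j−1} u_i s_j u_i, and Y_i = (u_i s∗)^{j−1} u_i X_i.

Let N_i be the length of the longest common prefix of w_i and Y_i. If e_i(s_j) is finite, it is less than |s_ju_i|, and so

j(|u_i| + c) = N_i + c − e_i(s_j).  (2)

If j > 1, then π_i divides |u_i| + c. Thus (2) implies e_i(s_j) ≡ N_i − |U_i| (mod π_i) for every j.

By symmetry assume π₁ ≤ π₂. There are three cases.

- If e₂(s_j) < 3π₂, the congruence leaves at most three values for e₂(s_j).
- If e₂(s_j) ≥ 3π₂ and |s_j| ≥ 2π₂, then s_j begins with the first 2π₂ letters of X₂. Hence e₁(s_j) = ℓ.
- If e₂(s_j) ≥ 3π₂ and |s_j| < 2π₂, then s_j is 2-smooth, and therefore not 1-smooth. There are at most two such words, so e₁(s_j) has at most two values.

For each member of the group, therefore, one of the numbers |u_i| + c divides one of seven fixed positive integers not exceeding 2n, with i specified by the case. Either length, together with Δ, determines the pattern. □

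For a set T of words, let width(T) be the length of its longest common prefix plus the length of its longest common suffix. A set of small width may be generated by very many patterns, but a few representatives will suffice. The next lemma contains the only quadratic step of our algorithm.

**Lemma 9** *Let T be a set of words of length at most n, with 2 ≤ |T| ≤ D + 5 and width(T) ≤ D. One can compute a list of n^{o(1)} patterns with the following property. For every proper s with T ⊆ L(s), the list contains some f with*

|f| = |s| *and* f(s⁻¹(w)) = w *for all* w ∈ T.

*The time is n^{1+o(1)} if D ≤ 1, and n^{2+o(1)} in general.*

**Proof.** Given s, put v_w = s⁻¹(w). Let α and β be the longest common prefix and the longest common suffix of the v_w. Then |hd(s)| + |αβ| ≤ width(T) ≤ D. We build one list for each of two cases.

*Case 1: every v_w is longer than |αβ|.* Write s(αxβ) = As′B, where A, B are words and s′ begins and ends with x. Then A and B are the longest common prefix and suffix of T. Removing them from the words of T leaves a set that is generated by s′ and contains a split pair. Lemma 8 lists the possibilities for s′. Trying all α, β with |αβ| ≤ D and cancelling, we recover s itself.

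*Case 2: some v_w has length at most |αβ|.* Two distinct words of equal length with common prefix α and common suffix β are longer than |αβ|. So the v_w do not all have the same length. The degree a of s therefore divides the nonzero difference between the greatest and the least length in T.

The triple (a, |hd(s)|, min |v_w|) thus has O(τ) possible values. It determines the number c of letters in s and all the words v_w. For each triple we look for one pattern f of degree a, with c letters, such that f(v_w) = w for all w.

This is a path problem in the product of Angluin's pattern automata [Ang80]. The vertices are the pairs (i, j) with 0 ≤ i ≤ c and 0 ≤ j ≤ a. At (i, j), the first i + j|v_w| letters of each w have been read. There is an edge to (i + 1, j) if the next letters of all the words agree. There is an edge to (i, j + 1) if every w continues with v_w. After marking the occurrences of v_w in w, we decide in time O(n²) whether there is a path from (0, 0) to (c, a), and find one if so.

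If D ≤ 1, then α or β is empty. So we need only consider triples for which two of the v_w differ in their first letters or in their last letters. A scan from the corresponding end, as in Lemma 8, gives the only possible f in linear time, and we check it against T. □

## 5 Almost linear and almost quadratic time algorithms

Our algorithm repeatedly replaces a cover by one with a smaller language. We show first that a replacement is found in a search tree with n^{o(1)} nodes, and then that only n^{o(1)} replacements occur.

Let P be a cover of S whose members have length at most n. For nonempty T ⊆ S with |T| ≤ D + 5, let Cand(T) consist of the following patterns, all of which generate T.

- The word w, if T = {w}.
- The patterns r(f) such that r ∈ M(P), T ⊆ L(r) and r⁻¹(T) ⊆ L(f). Here f ranges over the patterns of length at most D + 2 and, if Lemma 9 applies to r⁻¹(T), over its list.

The search keeps k slots. Slot j holds a set T_j ⊆ S and, if T_j is nonempty, a pattern f_j that generates it. Initially all slots are empty.

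**Algorithm 1:** Searching for a cover with a smaller language than P.

```
procedure SEARCH(slots)
begin
   Let F be the set of patterns in the nonempty slots;
   if S ⊆ L(F) then
      if L(F) ⊊ L(P) then report F and stop the whole search
   else
      Choose any w ∈ S − L(F);
      for each j with |T_j| < D + 5 and each f ∈ Cand(T_j ∪ {w}) do
         Call SEARCH with slot j replaced by (T_j ∪ {w}, f);
end;
```

**Lemma 10** *SEARCH reports a cover if and only if P is not minimal. It takes time n^{1+o(1)} if D ≤ 1, and n^{2+o(1)} in general.*

**Proof.** The tree has depth at most k(D + 5), and every node has n^{o(1)} children. The time bound follows from Lemmas 7 and 9 and the linear time inclusion test. A reported cover shows that P is not minimal.

Conversely, let Q = {q₁, …, q_l} be a cover with L(Q) ⊊ L(P). We may assume that every q_j generates a word of S, so that |q_j| ≤ n. For proper q_j, write q_j = r_j(s_j), where r_j ∈ M(P) is almost contained in L(P).

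We describe a successful branch. The chosen word w always goes to a slot j with w ∈ L(q_j). If q_j is a word, or if |s_j| ≤ D + 1, choose f_j = q_j. This slot never receives another word.

Otherwise, every word of T = r_j⁻¹(T_j) has length at least D + 2. Choose f_j = r_j(f), with f as follows.

(a) If width(T) > D, take f = αxβ, where α is a common prefix of T, β is a common suffix of T, and |αβ| = D + 1.

(b) If width(T) ≤ D, then |T| ≥ 2. Take the pattern f that Lemma 9 provides for s_j.

In both cases |f| ≥ D + 2, so f_j is deep in L(P).

*Claim. No slot needs more than D + 5 words.*

Let f^{(t)} be the choice of f when slot j holds t words. These choices are distinct, since each new word is missed by the current choice and generated by all later ones. The width never increases, so the choices of kind (a) come first. Each of them is determined by |α| and the first word of the slot. Hence there are at most D + 2 of them.

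Suppose that the slot needs D + 6 words, and let v₁, v₂, … be their preimages under q_j, in order. For t = D + 4 and t = D + 5, the equation f^{(t)}(v) = s_j(v) holds for v₁, …, v_t and fails for v_{t+1}. By Fact 2, the two solution sets are (yz)\*y and (y′z′)\*y′, with yz and y′z′ primitive.

The two sets share four words. The longest of these has length at least 3·max(|yz|, |y′z′|), so yz = y′z′ by Fact 1. The nonempty members of each set are the nonempty prefixes of (yz)^ω whose lengths lie in one residue class modulo |yz|. A shared word shows that the classes agree. But v_{D+5} lies in only one of the sets. This proves the claim.

The branch therefore ends in a cover F, each member of which belongs to Q or is deep in L(P). By Lemma 5, L(F) ⊆ L(P). If equality held, Lemma 5 applied to F would give L(P) = L(F ∩ Q) ⊆ L(Q), which is false. So F qualifies to be reported. □

One replacement may remove very little from the language. To bound their number we use a weak version of the normal form of [Wri89, ASO93].

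**Definition 5** A cover is *trimmed* if each member p satisfies one of the following conditions.

1. p has a private word of length |p|.
2. p is proper and has two private words whose preimages under p are split.

The procedure TRIM treats the members of a cover one at a time. It deletes p if p currently has no private word. Otherwise, if p is proper, it takes the preimages of its private words. As long as all of them have length at least two and share a first or a last letter, it removes that letter from all of them. It then replaces p by p(αxβ), where α and β are the removed prefix and suffix.

This takes linear time, preserves the covering of S, and does not enlarge the language. After its treatment, a member satisfies Definition 5. It continues to do so, because its set of private words can only grow.

**Lemma 11** *If P₀, …, P_m are trimmed covers of S with L(P₀) ⊋ ⋯ ⊋ L(P_m), then m ≤ n^{o(1)}.*

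**Proof.** For each t < m, some p ∈ P_t has L(p) ⊈ L(P_{t+1}), and this p occurs in no later cover. So it suffices to count the distinct patterns in all the covers. They all have length at most n. We describe them in terms of the last cover. Let

E = {q(v) | q ∈ P_m, v ∈ Σ⁺, |v| ≤ D + 2}.

This set consists of O(1) words of length O(n), and includes the members of P_m that are words.

*Patterns satisfying Definition 5(1).* Let w be private to p ∈ P_t, with |w| = |p|. We first show:

(∗) If w = r(v) and r is almost contained in L(P_t), then |v| ≤ D + 1.

If |v| > D, Lemma 4 gives v = αv′β with |αβ| ≤ D, such that r(αxβ) is an instance of a member of P_t. This member generates w, so it is p. Therefore |w| ≥ |p| + |v′| − 1, and |v′| = 1. This proves (∗).

Applying (∗) to the proper members of P_m shows that w ∈ E. Now fix w ∈ E, and let t be the first index at which w is private to a pattern of length |w|. By Lemma 7 and (∗), every proper pattern in P_t, …, P_m that generates w has the form r(s) with r ∈ M(P_t) and |s| ≤ D + 1. So each w accounts for O(1) patterns.

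*Patterns satisfying Definition 5(2).* Let w₁, w₂ be private to p ∈ P_t, with split preimages. If w_i ∉ E, then w_i = q(v) for a proper q ∈ P_m and |v| > D + 2. By Lemma 4 and privacy, v = αv′β and q(αxβ) = p(r) for some r, with |αβ| ≤ D.

Let v″ consist of the first and the last letter of v′. Then q(αv″β) lies in E. Its preimage under p is r(v″), which has the same first and last letters as r(v′) = p⁻¹(w_i).

Hence p generates two words z₁, z₂ ∈ E with split preimages. The head and tail of p are the longest common prefix and suffix of z₁ and z₂. The rest of p generates the split pair obtained by removing them. By Lemma 8, each of the O(1) pairs z₁, z₂ accounts for n^{o(1)} patterns. □

**Algorithm 2:** Computing a minimal cover of S.

```
procedure MINCOVER(S)
begin
   P := TRIM({x});
   while SEARCH, started with empty slots, reports a cover F do
      P := TRIM(F);
   Output P;
end;
```

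**Theorem 12** *Fix k ≥ 1 and a finite alphabet with σ ≥ 2. MINCOVER computes a minimal cover in time n^{2+o(1)}. If k ≤ 2σ − 2, it takes time n^{1+o(1)}.*

**Proof.** By Lemma 11, the loop is executed n^{o(1)} times. Lemma 10 bounds the time of each execution and shows that the output is minimal. □

The unary alphabet needs a separate argument.

**Theorem 13** *If σ = 1, then for every fixed k a minimal cover is computable in time n^{1+o(1)}.*

**Proof.** Identify words with their lengths. A pattern of length ℓ and degree a, where 1 ≤ a ≤ ℓ, generates {ℓ + ta | t ≥ 0}.

We use k slots and branch on the least word w of S not yet covered. One option puts the singleton {w} into an empty slot. The others replace a singleton {w′} by {w′ + ta | t ≥ 0}, where a divides w − w′ and a ≤ w′. The depth is at most 2k, so we obtain n^{o(1)} covers.

Given any cover Q, follow the branch that assigns w to a member of Q generating it, and uses the degree of that member as a. The chosen words increase along the branch. After two words, a slot generates exactly the words of its member of Q from w′ onward, so it needs no third word. Thus one of our covers has its language inside L(Q). It therefore suffices to select a cover that is minimal among ours.

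For the comparisons, note that when t ≥ n, membership of ℓ + ta in the language of a pattern of length at most n either never holds or is one congruence condition on t. If at most k residue classes cover 2^k consecutive integers, they cover all integers [CV70]. So inclusion is decided by testing t < n + 2^k, in time O(n). □

## 6 A quadratic lower bound for small alphabets

In this section σ ≥ 2 and k ≥ 2σ − 1, so that D ≥ 2. We show that the quadratic step in Lemma 9 cannot be avoided under SETH.

> ORTHOGONAL VECTORS:
> Instance: vectors z¹, …, z^N and y¹, …, y^N in {0,1}^d.
> Question: are there i and j such that z^i and y^j have no common coordinate equal to 1?

**Fact 4** ([Wil05]) Under SETH, there is no ε > 0 for which ORTHOGONAL VECTORS is solvable in time N^{2−ε}d^{O(1)}.

We slide one list of vector gadgets along another, as is usual in lower bounds for string comparison [BI15]. The gadgets are made for the following relation.

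**Definition 6** For strings G, H over the digits {0, 1, 2}, write G ⇝ H if one can delete some pairwise nonadjacent 0's from H so that the remaining string H′ has length |G|, and H′_i ∈ {G_i, G_i + 1} for all i. We then say that G_i *faces* H′_i.

Add a first and a last coordinate to all vectors, equal to 0 in each z^i and to 1 in each y^j. This preserves orthogonality, and we still call the dimension d. With ȳ_l = 1 − y_l, put

g(z) = 1 (0 z₁ 0) ⋯ (0 z_d 0) 1,  h(y) = 1 (1 ȳ₁ 1) ⋯ (1 ȳ_d 1) 1.

Let g_i = g(z^i) and h_j = h_{N+j} = h(y^j). Define

G₀ = 22 g₁ 2 g₂ 2 ⋯ 2 g_N 22,

H₀ = 22 h₁ 22 h₂ 22 ⋯ 22 h_{2N} 22.

Finally, with K = |H₀|, put

G = 0^{2K} 1^K G₀ 1^K 0^{2K},  H = 0^{2K} 1^K H₀ 1^K 0^{2K}.

**Lemma 14** *G ⇝ H if and only if there is an orthogonal pair.*

**Proof.** The strings g(z) and h(y) both have length 3d + 2. So g(z) ⇝ h(y) permits no deletion, and it holds exactly when z and y are orthogonal.

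On the other hand, g(z) ⇝ h(y)2 and g(z) ⇝ 2h(y) always hold. The 0's of h(y) are at positions of the form 3l, including 3 and 3d. In the first case delete the first 0, and in the second case delete the last. The other 0's then stand at positions 3l − 1 or 3l + 1, where g(z) has a 0. The added 2 is faced by a 1.

Suppose z^i and y^j are orthogonal. Choose δ with 0 ≤ δ < N and i + δ ≡ j (mod N). Then

G₀ ⇝ 22 h_{δ+1} 22 ⋯ 22 h_{δ+N} 22.

Indeed, match g_l with h_{δ+l}2 for l < i, with h_{δ+l} for l = i, and with 2h_{δ+l} for l > i. The remaining 2's face each other.

Let the part of H₀ to the left of this factor have t nonzero digits, so t ≤ K. Delete all its 0's, which are isolated, and delete t nonadjacent 0's from the initial block 0^{2K}. What remains on the left is 0^{2K−t}1^K followed by t digits from {1, 2}. This can be faced by 0^{2K}1^K. The right side is symmetric, so G ⇝ H.

Conversely, suppose G ⇝ H. Every 2 of G faces a 2 of H. Distinct pairs 22 of H are separated by nonzero digits, so each of the two pairs 22 of G faces such a pair.

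The two 2's around g_l face digits that have exactly 3d + 2 undeleted digits between them. These two digits are not in the same pair. They are in consecutive pairs, since two gadgets h(y) already contain at least 4d + 4 nonzero digits.

The 2 just before g₁ faces the second digit of a pair, and the 2 just after g_N faces the first digit of a pair. So for some l, the 2 before g_l faces a second digit and the 2 after it faces a first digit. Then g_l ⇝ h_j for some j, which gives an orthogonal pair. □

Next we express this relation by a one-variable pattern. Let G′ and H′ be obtained from G and H by replacing every digit t with t + 1 opening brackets followed by t + 1 closing brackets. Then |H′| ≥ |G′|, since H₀ has twice as many gadgets and more 2's, and every gadget digit gives two or four brackets. Define an injective morphism φ by

φ(♯) = 0,  φ( [ ) = 10,  φ( ] ) = 110,  φ(♭) = 1110.

With γ = 1^{D−2}, put

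w₁ = γ 0 φ( ♯ ♭ G′ ♯ ),  w₂ = γ 0 φ( [ ] ♯ ♭ H′ ♯ [ ] ).

Both words have length O(Nd). The word w₁ begins with γ00 and ends with 00. The word w₂ begins with γ01011001110 and ends with 0010110. So their longest common prefix is γ0, and their longest common suffix is 0.

**Lemma 15** *Some pattern of degree at least two generates both w₁ and w₂ if and only if G ⇝ H. Every such pattern has length |w₁|.*

**Proof.** Let p have degree a ≥ 2, and let p(u_i) = w_i for i = 1, 2.

*Claim. u₁ = 0 and u₂ = 010110.*

The head of p is a prefix of γ0, and its tail is empty or 0. In particular u₁ ends with 0. Since G′ and H′ are balanced, w₂ has 2m more 0's and 3m more 1's than w₁, for some m > 0. So the excess of 0's and the excess of 1's in u₂ over u₁ are positive integers in the ratio 2 : 3. Hence u₂ has at least three 0's.

The factor 01110 occurs only once in w₂, so it does not occur in u₂. Looking at the first copy of u₂, we see that u₂ is a factor of γ0101100111. It therefore does not contain 0010.

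The last copy of u₂ ends at the last or the second last letter of w₂. The only factor of ⋯0010110 that ends there, has at least three 0's and avoids 0010 is 010110. So u₂ = 010110, and the letter counts give u₁ = 0. This proves the claim.

Thus p arises from w₁ by turning some 0's into x, and |p| = |w₁|. The 0's of a word 0φ(W) correspond to the gaps of W, including its two ends. Replacing a 0 by 010110 inserts [ ] into the corresponding gap. The symbols ♯ and ♭ cannot be inserted. So a pattern as in the lemma exists if and only if H′ arises from G′ by inserting [ ] into some gaps, at most once per gap. The two insertions outside the ♯'s ensure degree at least two.

Factor G′ into its minimal balanced factors, one for each digit of G. An insertion between factors, or at an end, creates a new factor [ ]. These new factors are pairwise nonadjacent 0's of H. Insertions inside a factor leave it a single minimal balanced factor and raise its nesting depth by zero or one. Hence G ⇝ H.

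Conversely, each deleted 0 is produced by an insertion between factors or at an end. Each change from t to t + 1 is produced by an insertion in the middle of a factor. □

It remains to occupy the other k − 1 patterns in such a way that every minimal cover reveals the answer.

**Theorem 16** *Fix k and a finite alphabet with σ ≥ 2 and k ≥ 2σ − 1. Under SETH, there is no ε > 0 for which minimal covers are computable in time O(n^{2−ε}). This holds even for samples that consist of a fixed finite set and two further words.*

**Proof.** Write k − 1 = D(σ − 1) + e, where 0 ≤ e < σ − 1. Let P∗ consist of the following k − 1 patterns:

- πcx, for every proper prefix π of γ0 (possibly empty) and every letter c such that πc is not a prefix of γ0;
- xc, for every letter c ≠ 0;
- e distinct letters.

Let C be the finite set that Lemma 1(3) provides for L(P∗). It depends only on k and Σ. Let Q be any minimal cover of S = C ∪ {w₁, w₂}. Then L(P∗) ⊆ L(Q). We show that there is an orthogonal pair if and only if Σ⁺ − L(Q) is infinite.

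Suppose there is an orthogonal pair. Lemmas 14 and 15 give a pattern p of length |w₁| > D + 1 such that P∗ ∪ {p} covers S. This cover does not generate the word γ000 of length D + 1. If Σ⁺ − L(Q) were finite, Lemma 4 applied to x would put all words longer than D into L(Q). Then L(P∗ ∪ {p}) ⊊ L(Q), contrary to minimality.

Conversely, suppose Σ⁺ − L(Q) is infinite. Let R be at least D and at least the length of every member of Q. There are α, β ∈ Σ^R such that αxβ is not an instance of any member of Q. By Lemma 3, it is not an instance of a member of P∗ either. So α begins with γ0 and β ends with 0.

Change one of these D letters. The resulting pattern is an instance of a member of P∗, and hence, by Lemma 3, of a member of Q. This member has degree one. Its head or tail includes the changed letter, since otherwise αxβ would be an instance of it. Elsewhere it agrees with α and β.

We thus obtain D(σ − 1) distinct members of Q. None of them generates a word that begins with γ0 and ends with 0. Also x ∉ Q, so the e letters of P∗ are themselves members of Q. At most one member remains, and it must generate both w₁ and w₂.

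If this member had degree one, its head would be a prefix of γ0 and its tail a suffix of 0. Then αxβ would be an instance of it, which is false. So its degree is at least two, and Lemmas 14 and 15 give an orthogonal pair.

The sample is constructed in time O(Nd). By the test following Lemma 4, finiteness of Σ⁺ − L(Q) is decidable in time linear in the size of Q. The theorem now follows from Fact 4. □

**Corollary 17** *Fix k ≥ 1 and a finite alphabet Σ. The class (PL₁)^k is identifiable in the limit from positive data by a consistent and conservative learner whose guesses are sets of at most k one-variable patterns.*

1. *If |Σ| = 1 or k ≤ 2|Σ| − 2, update time n^{1+o(1)} suffices.*
2. *Otherwise, update time n^{2+o(1)} suffices. Under SETH, no such learner has update time O(n^{2−ε}) for any ε > 0.*

**Proof.** The upper bounds follow from Theorems 12 and 13 and Lemma 1(1). For the lower bound, present the sample of Theorem 16 to the learner. This takes a constant number of updates, and the last guess is a minimal cover by Lemma 1(2). □
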